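# A Note on the Order of Fisher Consistency of Margin-based Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin (2002) proved under two mild assumptions that the minimizer of a margin-based risk over all functions has the sign of the Bayes rule. In practice the risk is minimized over an approximating space, and his theorem does not say where the sign is then correct. We call a loss Fisher consistent of order β if, for a conditional probability of smoothness β, its minimizers over piecewise polynomials of mesh h have the Bayes sign wherever that probability differs from 1/2 by more than a multiple of h^β. Lin's theorem is the case β ≤ 1. For every β > 1 we give a necessary and sufficient condition. It applies to all convex Fisher consistent losses, with no further smoothness, and to a wide class of nonconvex ones. The condition is that the target of the loss cross zero with a positive finite slope and be smooth in the mean at that single point. The same condition is equivalent to an exponential bound on the probability that the sample minimizer has the wrong sign, and it yields the Audibert–Tsybakov rate of convergence to the Bayes risk. No loss in our class has both an order above one and a linear surrogate regret bound.

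**Key Words:** Bayes rule, Fisher consistency, margin condition, method of sieves, rate of convergence.

## 1 Introduction

Let $(X,Y)$ be a random pair in $[0,1]^d\times\{-1,1\}$, and let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of it. Write $p(x)=\Pr(Y=1\mid X=x)$ and $\eta=2p-1$. A real function $f$ classifies by its sign, with $\operatorname{sign}(0)=1$, and $R(f)$ denotes its error probability. The smallest error $R^*$ is attained by $\operatorname{sign}(\eta)$. A margin-based method obtains $f$ by minimizing an average of $V(yf(x))$ for some loss $V$.

Theorem 3.1 of Lin (2002) states that if $V(z)<V(-z)$ for $z>0$ and $V'(0)$ exists and is nonzero, then any minimizer of $EV(Yf(X))$ over all functions has the sign of $\eta$. This property is called Fisher consistency. Zhang (2004) and Bartlett, Jordan, and McAuliffe (2006) developed it into inequalities between excess risks. The latter paper also settled the convex case: a convex loss is calibrated if and only if $V'(0)$ exists and is negative. Multiclass versions are given by Tewari and Bartlett (2007) and Wang and Scott (2024).

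The risk inequalities favor losses that are affine near the origin. They are linear for polyhedral losses and of square root type for smooth, strongly convex ones (Frongillo and Waggoner, 2021). Mohri and Zhong (2026) constructed smooth losses with an affine central part for this reason.

These results do not determine the sign of a minimizer over a restricted space at a given point. Such pointwise information is what gives the fastest rates. Audibert and Tsybakov (2007) obtained it for local polynomial least squares, and deduced the rate $n^{-\beta(1+\alpha)/(2\beta+d)}$ for Hölder smoothness $\beta$ and margin exponent $\alpha$. Cattaneo, Feng, and Shigida (2024) proved uniform convergence rates for partitioning-based M-estimators with general losses. They assume that the target function is smooth and that the conditional risk has positive curvature all along it. Ganti and Gray (2013) proved pointwise consistency of local linear support vector machines. These papers are the closest to ours, and they give sufficient conditions. We are not aware of an earlier characterization of the losses for which a sign statement of this accuracy holds.

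In this paper we give such a characterization for piecewise polynomial sieves. Section 2 introduces notation and examples. Section 3 defines the order of Fisher consistency and states the main theorem. Section 4 gives its sample version, with upper and lower bounds on the rate of convergence. Section 5 compares common losses, and section 6 is a summary. The proofs are in section 7.

## 2 Examples of loss functions and their targets

As in Lin's treatment of sieves, classification functions are uniformly bounded. We fix $M>0$ and let them take values in $[-M,M]$. Put

$$S(z)=\frac{V(z)+V(-z)}2-V(0),\qquad D(z)=\frac{V(-z)-V(z)}2,\qquad A_t=S-tD .$$

Then $V(yz)=V(0)+S(z)-yD(z)$, and the conditional risk at $x$ is $V(0)+A_{\eta(x)}(z)$. For continuous $V$ and $0<t\le1$, let $\zeta(t)$ be the largest minimizer of $A_t$ on $[-M,M]$. Set $\zeta(0)=0$ and $\zeta(-t)=-\zeta(t)$. We call $\zeta$ the *target* of $V$, since $\zeta(\eta(x))$ minimizes the risk. The formulas below are for small $t>0$.

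The square loss and the squared hinge loss have $\zeta(t)=t$. The logistic loss has $\zeta(t)=\log[(1+t)/(1-t)]$. Half of this is the target of the exponential loss, and also of the nonconvex Savage loss $(1+e^{2z})^{-2}$ of Masnadi-Shirazi and Vasconcelos (2008).

We call $V$ *flat* if $S(z)\le0$ for some $z\in(0,M]$. The hinge loss, the absolute deviation loss $|1-z|$, the sigmoid loss $1-\tanh(\lambda z)$, and every loss that is affine near the origin are flat. For a flat loss, $S$ attains its minimum at some $z^*>0$. Comparing $A_t(\zeta(t))$ with $A_t(z^*)$ gives

$$D(\zeta(t))\ge D(z^*),\qquad t>0. \tag{1}$$

Under Lin's assumptions $D(z^*)>0$, so the target jumps at the origin. If $V$ is not flat, then $S(\zeta(t))\le tD(\zeta(t))$ shows that $\zeta(t)\to0$.

There are intermediate cases. The family of Liu, Zhang, and Wu (2011) contains the convex loss

$$V(z)=1-z\quad(z\le0),\qquad V(z)=1/(1+z)\quad(z\ge0). \tag{2}$$

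Its target is $\sqrt{(1+t)/(1-t)}-1=t+t^2/2+O(t^3)$. The odd extension has a first derivative at the origin but not a second.

## 3 Fisher consistency of higher order

Let $1/h$ be an integer, and divide $[0,1]^d$ into cubic cells of side $h$. The sieve $F_{h,k}$ consists of the functions that are bounded by $M$ and are polynomials of degree at most $k$ on each cell.

For $\beta>0$, let $l$ be the largest integer strictly below $\beta$. Let $\|\eta\|_\beta$ be the maximum of the sup norms of the derivatives of $\eta$ of orders $0,\dots,l$ and the $(\beta-l)$-Hölder constants of those of order $l$. The class $\mathcal P_\beta(L)$ consists of the distributions for which $\|\eta\|_\beta\le L$ and $X$ has a density between $1/L$ and $L$.

**Definition 3.1** *The loss $V$ is Fisher consistent of order $\beta$ if there is a degree $k$ with the following property. For every $L$ there is a $C$ such that, for all $h$ and all distributions in $\mathcal P_\beta(L)$, every minimizer $f_h$ of $EV(Yf(X))$ over $F_{h,k}$ satisfies*

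$$f_h(x)\eta(x)>0\quad\text{whenever}\quad|\eta(x)|>C\|\eta\|_\beta h^\beta. \tag{3}$$

The quantity $\|\eta\|_\beta h^\beta$ is the order of the error with which piecewise polynomials approximate $\eta$. The definition thus asks that the loss add no more than a constant factor to this error.

**Example 3.1** *Orders $\beta\le1$.* Take $k=0$. On each cell $f_h$ minimizes $A_t$, where $t$ is the mean of $\eta(X)$ on the cell. Hence (3) holds if every minimizer of $A_t$ has the sign of $t$ for $t\ne0$, which is the conclusion of Lin's theorem. Conversely, (3) for any $\beta$, applied to constant $\eta$ and small $h$, gives that conclusion. So Fisher consistency of order $\beta\le1$ is ordinary Fisher consistency on $[-M,M]$.

We make three assumptions. The first two are Lin's.

1. $V(z)<V(-z)$ for $0<z\le M$.
2. $V'(0)$ exists and is nonzero.
3. $V$ is Lipschitz on $[-M,M]$. If $V$ is not flat, then $A_{t_0}$ is convex in a neighborhood of the origin for some $t_0>0$.

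Assumption 3 holds for every convex $V$. It also holds for every Lipschitz $V$ that is twice continuously differentiable near the origin with $V''(0)\neq0$, since $V''(0)<0$ makes $V$ flat. A convex loss with $V'(0)<0$ satisfies all three assumptions for any $M$ such that $V$ is nonincreasing on $[0,M]$.

We measure the smoothness of the target at the origin by

$$\omega_j(t)=\min_{\deg Q\le j}\ \frac1t\int_{-t}^t|\zeta(\tau)-Q(\tau)|\,d\tau ,$$

where $Q$ ranges over polynomials. Pointwise smoothness in the mean goes back to Calderón and Zygmund (1961).

**Theorem 3.1** *Let $V$ satisfy assumptions 1–3, and let $\beta>1$. Then $V$ is Fisher consistent of order $\beta$ if and only if, as $t\downarrow0$,*

$$\zeta(t)/t\to\kappa\ \text{ for some }\kappa\in(0,\infty),\qquad\text{and}\qquad\omega_j(t)=O(t^\beta)\ \text{ for some }j\ge1. \tag{4}$$

*When (4) holds, any degree $k\ge jl$ can be used.*

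For losses that are smooth near the origin, the theorem becomes a dichotomy.

**Corollary 3.1** *Let $V$ satisfy assumptions 1–3 and be infinitely differentiable near the origin. If $V''(0)>0$ and $V(z)+V(-z)>2V(0)$ for $0<z\le M$, then $V$ is Fisher consistent of every order. Otherwise it is not Fisher consistent of any order above one. For convex $V$ the condition reduces to $V''(0)>0$.*

**Remark 3.1** Condition (4) concerns the target only at the origin. Elsewhere $V$ may have kinks or fail to be convex, $\zeta$ may be discontinuous, and $p$ may reach 0 or 1. The sieve minimizer therefore need not be uniformly close to $\zeta(\eta)$, although its sign satisfies (3).

**Remark 3.2** Neither half of (4) can be dropped. The convex loss $-z+\frac34|z|^{4/3}$ has the polynomial target $t^3$, yet it has no order above one. The loss (2) satisfies the first half, and its largest order is two.

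More generally, let $\gamma>1$ not be an odd integer. Suppose that

$$\zeta(t)=Q(t)+at^\gamma+o(t^\gamma)\qquad(t\downarrow0), \tag{5}$$

where $a\ne0$ and $Q$ is an odd polynomial with $Q'(0)>0$. Since $|t|^\gamma\operatorname{sign}(t)$ is not a polynomial, rescaling gives $\omega_j(t)\ge c_jt^\gamma$ for every $j$ and small $t$. Also $\omega_j(t)=O(t^\gamma)$ for $j\ge\deg Q$. So the largest order is exactly $\gamma$. The loss $-z+z^2+|z|^{\gamma+1}$ is an example.

**Remark 3.3** Smoothness of $V$ itself is not necessary. The loss equal to $1-z$ for $z\le0$ and to $e^{-z}$ for $z\ge0$ has no second derivative at the origin. It has the logistic target, so it is Fisher consistent of every order.

## 4 Some asymptotic results

Let $\hat f$ minimize $\sum_iV(y_if(x_i))$ over $F_{h,k}$. The problem separates over the cells. On each cell, ties are broken by any measurable rule that uses only the observations in that cell. For $\alpha\ge0$, let $\mathcal P_{\beta,\alpha}(L)$ consist of the members of $\mathcal P_\beta(L)$ that satisfy the margin condition $\Pr(0<|\eta(X)|\le t)\le Lt^\alpha$ for all $t>0$.

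**Theorem 4.1** *Let $V$ satisfy assumptions 1–3, and let $\beta>0$. Then $V$ is Fisher consistent of order $\beta$ if and only if there is a degree $k$ with the following property. For every $L$ there are $c,C>0$ such that, for all $n$, all $h$, and all distributions in $\mathcal P_\beta(L)$,*

$$\Pr\{\hat f(x)\eta(x)\le0\}\le C\exp\{-cnh^d\eta(x)^2\}\quad\text{whenever}\quad|\eta(x)|>C\|\eta\|_\beta h^\beta. \tag{6}$$

*In that case the choice $h\asymp n^{-1/(2\beta+d)}$ gives, for every $\alpha\ge0$ and every $L$,*

$$\sup_{\mathcal P_{\beta,\alpha}(L)}\{ER(\hat f)-R^*\}=O\big(n^{-\beta(1+\alpha)/(2\beta+d)}\big). \tag{7}$$

**Remark 4.1** Audibert and Tsybakov (2007) showed that the rate (7) is minimax when $0<\alpha\beta\le d$, over a class that also allows $X$ to have a more general regular support. Lemma 4.1 of Lin (2002) passes through the $L_2$ estimation error, and gives $n^{-\beta/(2\beta+d)}$ for a smooth target. For losses such as the logistic, the low noise inequality of Bartlett, Jordan, and McAuliffe (2006) turns an excess $V$-risk of order $n^{-2\beta/(2\beta+d)}$ into (7) with the exponent multiplied by $2/(2+\alpha)$. Both bounds are slower than (7) for every $\alpha>0$.

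A low order cannot be offset by a different degree or mesh, even when $p$ is linear. Let $\mathcal L$ be the family with $\eta(x)=x^{(1)}-\theta$, where $x^{(1)}$ is the first coordinate and $0\le\theta\le1$, and with density between $1/3$ and $3$. It is contained in $\mathcal P_{\beta,1}(6)$ for every $\beta$.

**Theorem 4.2** *Let $V$ satisfy assumptions 1–3, and fix $k$. Suppose that $V$ is flat or that $\zeta(t)/t$ has a positive finite limit. Then there is a $c>0$ such that, for all $n$ and all sufficiently small $h$,*

$$\sup_{\mathcal L}\{ER(\hat f)-R^*\}\ge c\big[b(h)^2+\min\{1,(nh^d)^{-1}\}\big].$$

*Here $b(h)=h$ in the first case, and $b(h)=\omega_k(c_1h)$ for a constant $c_1>0$ in the second.*

## 5 Some comparisons

Say that $V$ has a *linear regret bound* if there is a $C$ such that

$$R(f)-R^*\le C\{EV(Yf(X))-\inf_gEV(Yg(X))\}$$

for all distributions and all $f$, where $f$ and $g$ take values in $[-M,M]$. This property is incompatible with a high order.

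**Proposition 5.1** *Under assumptions 1–3, $V$ has a linear regret bound if and only if it is flat. Such a loss is not Fisher consistent of any order above one.*

Proof: Let $V$ be flat and $t>0$. For $z\le0$ we have $A_t(z)\ge S(z^*)=A_t(z^*)+tD(z^*)$. The case $t<0$ is symmetric, and integration gives the bound with $C=1/D(z^*)$. If $V$ is not flat, take $\eta\equiv-t$ and $f\equiv0$. The excess error is $t$, while the excess $V$-risk is at most $tD(\zeta(t))=o(t)$. The last assertion follows from (1) and Theorem 3.1. ∎

Theorems 4.1 and 4.2 give the following rates over $\mathcal P_{\beta,1}(L)$ for $L\ge6$. In the first three rows, $\beta$ is at least the largest order. The rate shown there is attained, and no fixed degree and deterministic sequence $h_n\to0$ improves it.

| Loss | Largest order | Rate |
|---|---|---|
| Hinge, absolute deviation, sigmoid, any flat loss | $1$ | $n^{-2/(2+d)}$ |
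| The loss (2) | $2$ | $n^{-4/(4+d)}$ |
| Any loss with target (5) | $\gamma$ | $n^{-2\gamma/(2\gamma+d)}$ |
| Square, squared hinge, logistic, exponential, Savage | unbounded | $O(n^{-2\beta/(2\beta+d)})$ |

Lin (2002, section 5) conjectured that in the method of regularization the performance of a loss depends on the complexity of its target. In his simulations the square loss outperformed the hinge loss when $p$ was linear. Our results give a precise counterpart of this conjecture for piecewise polynomial sieves, where the relevant complexity is that of the target at the single point $p=1/2$.

## 6 Summary and discussion

Lin's theorem is the first level of a scale of sign properties, and Theorem 3.1 characterizes each higher level. For a convex loss that is smooth near the origin, $V'(0)<0$ gives order one, and $V''(0)>0$ is exactly what is needed for any higher order. In particular, adding $\lambda z^2$ to the hinge loss, for any fixed $\lambda>0$, gives a loss of every order.

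The results have two limits. The converse statements concern the sieves $F_{h,k}$, and we make no claim about other function classes or about penalties. Also, assumption 3 excludes some nonconvex losses that are degenerate at the origin, such as $z^4-\tanh z$.

## 7 Proofs

Multiply $V$ by a positive constant so that $D'(0)=1$. The letters $c,C$ denote positive constants that may depend on $V,M,d,k,\beta,L$. By assumptions 1–3, $c|z|\le|D(z)|\le C|z|$ on $[-M,M]$.

Fix a cell and rescale it to $U=[-1,1]^d$, with first coordinate $v$. Let $\Pi$ be the polynomials of degree at most $k$, with the sup norm $\|\cdot\|$ on $U$. All norms on $\Pi$ are equivalent. In particular, $f\in\Pi$ has Lipschitz constant at most $C\|f\|$, and $|f|\ge\|f\|/2$ on a subcube of fixed size.

Let $P$ be the law of $(X,Y)$ given the cell, and $P_N$ the empirical law of the $N$ observations in it. Write

$$\Lambda(f)=P[S(f)-yD(f)],\qquad\Lambda_N(f)=P_N[S(f)-yD(f)].$$

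Minimizers are taken over $\{f\in\Pi:\|f\|\le M\}$. Let $\Delta$ be the supremum of $|P_N-P|$ over the sets $\{y=y_0,\ f\ge0,\ g\ge0\}$ with $y_0=\pm1$ and $f,g\in\Pi$. By monotone limits, $\Delta$ also bounds the deviation on such sets with strict inequalities. Put $\Delta=1$ for an empty cell. Every deterministic statement below about $\Lambda_N$ applies also to $\Lambda$, with $\Delta=0$.

**Losses that are not flat.** Since $A_{-t}(z)=A_t(-z)$, all $A_t$ with $|t|\le t_0$ are convex on a neighborhood of some $[-z_0,z_0]\subset(-M,M)$. Primes denote right derivatives. As $S'\pm t_0D'$ are nondecreasing,

$$|D'(z)-D'(\tilde z)|\le|S'(z)-S'(\tilde z)|/t_0. \tag{8}$$

The convex function $S$ is differentiable at 0 with derivative 0. Hence $S'(z)\to0$ and $D'(z)\to1$ as $z\to0$. Put $G=S'/D'$, which is twice the function $B$ in the proof of Lin's Lemma 4.1. Reduce $z_0$ so that $1/2\le D'\le2$ and $|G|\le t_0$.

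We have $A_t'=D'(G-t)$. Taking $t=G(z)$ and using convexity shows that $G$ is nondecreasing. For small $t$,

$$G(z)\le t\ \text{ if }z<\zeta(t),\qquad G(z)\ge t\ \text{ if }z>\zeta(t). \tag{9}$$

Thus $G$ and $\zeta$ are generalized inverses near the origin.

Let $Q$ be continuous and increasing with inverse $q$, and let $I,J$ be small intervals about 0 in their domains. Computing in two ways the area between the graphs of $\zeta$ and $Q$ inside $I\times J$ gives

$$\int_J|G-q|\le\int_I|\zeta-Q|\quad\text{if }G(J)\cup q(J)\subset I. \tag{10}$$

The reverse inequality holds if $\zeta(I)\cup Q(I)\subset J$.

**Lemma 7.1** *(i) $\Pr(\Delta\ge s)\le C\exp(-cnh^ds^2)$ for $0<s\le1$.*

*(ii) $|\Lambda_N(f)-\Lambda(f)|\le C\Delta$ for $\|f\|\le M$.*

*(iii) If $V$ is not flat, then $\Lambda_N-\Lambda$ has Lipschitz constant at most $C\Delta$ on $\{\|f\|\le z_0\}$. Moreover, the minimizers of $\Lambda_N$ tend to 0 uniformly as $\sup_U|\eta|+\Delta\to0$.*

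Proof: (i) The sets form a Vapnik–Chervonenkis class, so $E(\Delta\mid N)\le CN^{-1/2}$. The bounded differences inequality then gives $\Pr(\Delta\ge s\mid N)\le Ce^{-Ns^2/2}$. For both facts see Devroye and Lugosi (2001, chapters 2–4). Now average over $N$, which is binomial with success probability at least $h^d/L$.

(ii) Use $V(yf)=V(-M)+\int_{-M}^MV'(a)1\{yf\ge a\}\,da$.

(iii) Near the origin $V$ is a difference of convex functions, so its one-sided derivatives have bounded variation. The derivative of $V(yf)$ in a direction $\psi\in\Pi$ is a sum of such derivatives, evaluated at $yf$, times $\pm\psi_+$ or $\pm\psi_-$. Since $\psi_\pm=\int_0^{\|\psi\|}1\{\pm\psi\ge a\}\,da$, it is a mixture of indicators of the above sets, with total variation at most $C\|\psi\|$. So the directional derivatives of $\Lambda_N-\Lambda$ are bounded by $C\Delta\|\psi\|$.

Finally, for $z_1>0$, compactness gives $PS(f)\ge c(z_1)>0$ when $z_1\le\|f\|\le M$. For such $f$ we have $\Lambda_N(f)>0=\Lambda_N(0)$ once $\sup_U|\eta|+\Delta$ is small. ∎

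**Lemma 7.2** *Suppose that $\beta>1$, that (4) holds, and that $k\ge jl$. There is an $\varepsilon>0$ such that, for every distribution in $\mathcal P_\beta(L)$ and every $x$ in the cell with $\|\eta\|_\beta h^\beta+\Delta<\varepsilon|\eta(x)|$, every minimizer $f$ of $\Lambda_N$ has $f(x)\eta(x)>0$.*

Proof: Write $H=\|\eta\|_\beta$ and $m=\sup_U|\eta|$. By symmetry suppose that $a=\eta(x)>0$. Since $a\le H$, we have $h^\beta<\varepsilon$. We choose a small $m_0$ first and then $\varepsilon$.

*Case 1: $m\ge m_0$.* The oscillation of $\eta$ on the cell is at most $Ch$, so $a\ge m_0/2$. For $t>0$ all minimizers of $A_t$ are positive, by Lin's argument: $A_t(-z)>A_t(z)$ for $z>0$, and $A_t'(0)\neq0$. By compactness there are $z_1,c_0>0$ such that

$$A_t(z)\ge\min A_t+c_0\qquad\text{for }-M\le z\le z_1,\quad m_0/2\le t\le1.$$

If $f(x)\le0$, then $f\le z_1$ on a set of probability at least $c$. Hence $\Lambda_N(f)-\Lambda_N(\zeta(a))\ge cc_0-C(h+\Delta)$. This is positive for small $\varepsilon$, a contradiction.

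*Case 2: $m<m_0$.* By (1) and (4), $V$ is not flat, so $\|f\|$ is small. The directional derivatives of $\Lambda_N$ at $f$ are nonnegative. By Lemma 7.1(iii), for every $g\in\Pi$,

$$P[D'(f)(G(f)-\eta)(f-g)]\le C\Delta\|f-g\|.$$

Here $D'$ and $G$ are replaced by their left limits where $g<f$. This affects none of the bounds below. Suppose that a function $q$ has derivative at least $1/(2\kappa)$ on an interval containing the ranges of $f$ and $g$. Add and subtract $q(f)-q(g)$, and use $P(f-g)^2\ge c\|f-g\|^2$. We obtain

$$\|f-g\|\le C\big(\Delta+P|G(f)-q(f)|+\sup_U|q(g)-\eta|\big). \tag{11}$$

Let $T$ be the Taylor polynomial of $\eta$ of degree $l$ at $x$. Then $T(x)=a$ and $|T-\eta|\le CHh^\beta$. By (4) and (9), $G(z)=z/\kappa+o(z)$. Apply (11) with $q(z)=z/\kappa$ and $g=\kappa T$. The middle term is $o(\|f\|)$, and $\|f\|\le\|f-\kappa T\|+2\kappa m$. It follows that

$$\|f-\kappa T\|\le\varepsilon_1m, \tag{12}$$

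where $\varepsilon_1\to0$ as $m_0,\varepsilon\to0$. This proves the lemma when $a\ge m/2$.

Suppose that $a<m/2$. Then $m$ is at most twice the oscillation of $\eta$, so $m\le CHh$. Put $\beta_0=\min(\beta,2)$. In the coordinates of $U$, the oscillation is at most $C(|\nabla T(x)|+Hh^{\beta_0})$, and $\nabla T$ varies by at most $CHh^{\beta_0}$. So one of the following holds, with constants independent of $m_0$ and $\varepsilon$.

- (A) Some partial derivative of $T$ has absolute value at least $cm$ throughout $U$.
- (B) $m\le CHh^{\beta_0}$.

Let $Q$ attain $\omega_j(8m)$. We may take $Q$ odd, because $\zeta$ is odd. Comparison with $\kappa\tau$ and equivalence of norms show that $Q'=\kappa+o(1)$ on $[-8m,8m]$ as $m\to0$. Let $q=Q^{-1}$. By (10),

$$\int_{-4\kappa m}^{4\kappa m}|G-q|\le Cm^{\beta+1},\qquad\text{and hence}\qquad\sup_{|z|\le3\kappa m}|G-q|\le Cm^{(\beta+1)/2}. \tag{13}$$

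For the second bound, note that $G$ is nondecreasing and $q'\le2/\kappa$. So if $|G-q|=\rho$ at a point, then $|G-q|\ge\rho/2$ on an adjacent interval of length $\kappa\rho/4$, and this length is $o(m)$.

Take $g=Q(T)\in\Pi$. Both $f$ and $g$ are bounded by $2\kappa m$, and $q(g)=T$. Under (A), by (12), a partial derivative of $f$ also has absolute value at least $cm$ throughout $U$. A change of variable and (13) then give

$$P|G(f)-q(f)|\le Cm^\beta\le CHh^\beta.$$

Under (B), the inequality $m>Hh^\beta/\varepsilon$ forces $\beta>2$. The second part of (13) then gives

$$P|G(f)-q(f)|\le C(Hh^2)^{(\beta+1)/2}\le CHh^\beta.$$

In both cases (11) yields $\|f-g\|\le C\varepsilon a$. Since $g(x)=Q(a)\ge\kappa a/2$, we have $f(x)>0$. ∎

The next two lemmas describe distributions on which a loss can produce the wrong sign. Adding the inequalities that define $\zeta$ at two values of $t$ shows that $D(\zeta(t))$ is nondecreasing for $t>0$. Either inequality for the smaller value then shows the same for $S(\zeta(t))$.

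**Lemma 7.3** *There is a $\vartheta\in(0,1/3)$ with the following property. Let $0<t\le\vartheta$, and put $D_1=D(\zeta(\vartheta t))$ and $D_2=D(\zeta(t/\vartheta))$. Let $X$ be uniform on the cell, with $\eta=t(v+1-\vartheta)$. If $D_2\le(1+\vartheta)D_1$ and $\Delta\le\vartheta tD_1$, then every minimizer of $\Lambda_N$ is positive throughout $U$.*

Proof: Let $z_1=\zeta(\vartheta t)$ and $z_2=\zeta(t/\vartheta)$. Compare each of them with $|z|$, and use $S(z_2)\ge S(z_1)$. This gives

$$S(z)-S(z_1)\ge-\vartheta tD_1+(t/\vartheta)(|D(z)|-D_2)_+,\qquad|z|\le M.$$

Let $f$ be a minimizer, and let $\tilde D$ be $D(f)$ truncated to $[-D_2,D_2]$. By Lemma 7.1(ii), $\Lambda(f)-\Lambda(z_1)\le C\vartheta tD_1$. Since $|\eta|\le2t$, we also have

$$\frac{\Lambda(f)-\Lambda(z_1)}t\ge-\vartheta D_1+(\vartheta^{-1}-2)P(|D(f)|-D_2)_++P[(v+1-\vartheta)(D_1-\tilde D)].$$

The last integrand is at least $(v+1)(D_2-\tilde D)-5\vartheta D_1$. Therefore

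$$P(|D(f)|-D_2)_++P[(v+1)(D_2-\tilde D)]\le C\vartheta D_1,$$

with $C$ independent of $\vartheta$. Both terms are nonnegative. The first gives $P|D(f)|\le CD_1$, so $\|f\|\le CD_1$. If $f\le0$ somewhere, then $D(f)\le D_1/2$ on a subcube of fixed size, and the second term is at least $cD_1$. This is impossible for small $\vartheta$. ∎

**Problems in one coordinate.** Suppose that $V$ is not flat and that $\eta$ is a uniformly small function of $v$. Suppose also that the density on the cell is proportional to a weight $w(v)\in[1/2,3/2]$. Then $\Lambda$ is convex on $\{\|f\|\le z_0\}$, and all minimizers lie in the interior of this ball. Averaging $f$ over the other coordinates does not increase $\Lambda$, so some minimizer depends on $v$ only. Moreover, a nonconstant $f(v)\in\Pi$ with $\|f\|<z_0$ is a minimizer if and only if

$$\int_{-1}^1A'_{\eta(v)}(f(v))\,\psi(v)\,w(v)\,dv=0\quad\text{for all }\psi(v)\in\Pi. \tag{14}$$

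Kinks play no role here, because a nonconstant polynomial takes values in a countable set only on a null set.

Any two minimizers $f,g$ have the same sign almost everywhere. Indeed, $\Lambda$ is constant on the segment joining them, and $A_\eta=(S+A_{2\eta})/2$ with both terms convex. So $S$ is affine between the values of $f$ and $g$ almost everywhere. But $S$ is not affine on any nondegenerate interval containing 0, since $S'(0)=0$ and $S>0$ elsewhere.

**Lemma 7.4** *Suppose that $V$ is not flat, that $k\ge1$, and that $\zeta(tv)/\zeta(t)\to v$ for all $v$ as $t\downarrow0$. Let $\eta=tv$ and $\sigma=\zeta(t)$. There is a $v_1\in(0,1/4)$ such that, for small $t$, there are weights $w_0,w_1$ with corresponding minimizers $f_0(v),f_1(v)$ satisfying $f_i/\sigma\to v$ and*

$$f_0(0)-f_1(0)\ge\frac ct\int_{-v_1t}^{v_1t}|\zeta(\tau)-f_0(\tau/t)|\,d\tau. \tag{15}$$

*Under the weight $w_i$, for $f\in\Pi$ with $\|f-f_i\|\le\sigma/2$,*

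$$\Lambda(f)-\Lambda(f_i)\ge c(t/\sigma)\|f-f_i\|^2. \tag{16}$$

Proof: By (9), the nondecreasing function $s(z)=S'(\sigma z)/t$ tends to $z$ locally uniformly. Hence $\Lambda(\sigma\phi)/(\sigma t)-P(\phi^2/2-v\phi)\to0$, uniformly over bounded $\phi\in\Pi$ and over all weights. By convexity, the minimizers divided by $\sigma$ tend to $v$, uniformly over the weights.

Let $\sigma\phi_*(v)$ be such a minimizer. For small $t$ we have $1/2\le\phi_*'\le2$ on $[-2,2]$. On this interval $F=s\circ\phi_*$ is nondecreasing and uniformly close to the identity. We claim that for $\phi\in\Pi$ with $\delta=\|\phi-\phi_*\|\le1/2$,

$$\int_U|s(\phi)-s(\phi_*)|\le C\delta,\qquad\int_U[s(\phi)-s(\phi_*)](\phi-\phi_*)\ge c\delta^2. \tag{17}$$

The first integrand is at most $F(v+2\delta)-F(v-2\delta)$, whose integral over $v$ is at most $4\delta[F(2)-F(-2)]$. The second integrand is nonnegative. On a subcube of fixed side $\ell$ we have, say, $\phi-\phi_*\ge\delta/2$, and there $s(\phi)\ge F(v+\delta/4)$. If $v$ ranges over $[a,a+\ell]$ on this subcube, then

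$$\int_a^{a+\ell}[F(v+\delta/4)-F(v)]\,dv=\int_0^{\delta/4}[F(a+\ell+u)-F(a+u)]\,du\ge\delta\ell/8.$$

The case $\phi-\phi_*\le-\delta/2$ is symmetric, and (17) follows.

By (8), for small $t$ the increments of $A'_{tv}$ lie between $1/2$ and $3/2$ times those of $S'$. The gradient of $\Lambda$ vanishes at $\sigma\phi_*$. Integrating the second part of (17) along a segment therefore gives (16) for any weight.

Take $w_0=1$, with minimizer $f_0=\sigma\phi_0$. Put

$$r(v)=A'_{tv}(f_0(v))/t,\qquad w_1=1+\tfrac12\operatorname{sign}(r)1\{|v|\le4v_1\},\qquad I_0=\tfrac12\int_{-4v_1}^{4v_1}|r|.$$

Let $f_1=\sigma\phi_1$ be a minimizer for $w_1$, and put $\delta=\|\phi_1-\phi_0\|$. If $I_0=0$, take $f_1=f_0$. Subtracting the two equations (14) gives

$$\frac1t\int_{-1}^1[A'_{tv}(f_1)-A'_{tv}(f_0)]\,\psi\,w_1=-\frac12\int_{-4v_1}^{4v_1}|r|\,\psi.$$

Choose $\psi=1$ and then $\psi=\phi_1-\phi_0$. By (17),

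$$I_0\le C\delta,\qquad c\delta^2\le I_0\,[\phi_0(0)-\phi_1(0)+Cv_1\delta].$$

The constants do not depend on $v_1$. So for a small fixed $v_1$ we get $\phi_0(0)-\phi_1(0)\ge cI_0$.

Finally, $|r|\ge\frac12|G(\sigma\phi_0)/t-v|$. Substitute $z=\phi_0(v)$ and apply the reverse form of (10). For small $t$,

$$I_0\ge c\int_{-2v_1}^{2v_1}|G(\sigma z)/t-\phi_0^{-1}(z)|\,dz\ge c\int_{-v_1}^{v_1}|\zeta(tv)/\sigma-\phi_0(v)|\,dv.$$

Multiplication by $\sigma$ gives (15). ∎

**Proof of Theorem 3.1:** Sufficiency is Lemma 7.2 with $\Delta=0$. We prove necessity under a weaker hypothesis, which we call (W): in Definition 3.1, *some* minimizer satisfies (3) with $f_h(x)\eta(x)\ge0$.

Consider one cell with a weight $w(v)\in[1/2,3/2]$ and with $\eta=t(v-\theta+\chi(v))$, where $|\theta|\le1$ and $\chi\in\Pi$. Extend $w$ periodically to $[0,1]^d$ and normalize it. Extend $v-\theta$ linearly, and multiply $\chi$ by a fixed smooth cutoff in $v$ that equals 1 on $[-1,1]$. Then

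$$\|\eta\|_\beta\le Ct(h^{-1}+\|\chi\|h^{-\beta}).$$

If the right side is at most 1, we have a distribution in $\mathcal P_\beta(3)$. By (W), some minimizer then satisfies

$$(v-\theta)f\ge0\quad\text{wherever}\quad|v-\theta|>C(h^{\beta-1}+\|\chi\|). \tag{18}$$

The rescaled problem on $U$ does not involve $h$, so we are free to choose $h$. When $\chi=0$ we take $h\asymp t$, and the threshold in (18) is $Ct^{\beta-1}$. When $\chi$ is bounded we take $h\asymp t^{1/(2\beta)}$, and the threshold is $C\|\chi\|+o(1)$ as $t\to0$.

*Step 1: the loss is not flat, and $S'$ is doubling.* We have $k\ge1$, since for $k=0$ and $\theta=-1/2$ every minimizer is a positive constant. Lemma 7.3 and (18), with $\theta=\vartheta-1$, show that

$$D(\zeta(t/\vartheta))>(1+\vartheta)D(\zeta(\vartheta t))$$

for all small $t$. So the monotone function $D\circ\zeta$ tends to 0, and by (1) the loss is not flat. Since all minimizers have the same sign almost everywhere, (18) now holds for *every* minimizer when $t$ is small.

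Iterating the last display gives a $K$ with $\zeta(K\tau)\ge4\zeta(\tau)$ for small $\tau>0$. For small $z>0$ take $\tau=2G(z)>0$. By (9), $\zeta(\tau)\ge z$, and then $G(2z)\le K\tau$. Thus

$$S'(2z)\le CS'(z)\qquad\text{for small }z>0. \tag{19}$$

*Step 2: every scaling limit of $\zeta$ is a polynomial.* Let $t_n\downarrow0$, and let $f_n(v)$ be a minimizer for $w=1$ and $\eta=t_nv$. The zero function is not a minimizer, since $\Lambda$ decreases in the direction $v$. So $\sigma_n=\|f_n\|$ is positive, and it tends to 0. Along a subsequence, $f_n/\sigma_n\to\phi$ with $\|\phi\|=1$. By (18), $\phi(0)=0$, so $\phi$ is not constant.

From $\Lambda(f_n)\le0$ we get $S(\sigma_n/2)\le Ct_n\sigma_n$, and then $S'(\sigma_n/4)\le Ct_n$ by convexity. By (19), the nondecreasing functions $s_n(z)=S'(\sigma_nz)/t_n$ are uniformly bounded on bounded intervals. Along a further subsequence they converge to a nondecreasing $s$ at its continuity points. For each real $b$, it follows that

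$$r_{n,b}(v):=A'_{t_nv}(f_n(v)+\sigma_nb)/t_n\ \longrightarrow\ r_b(v):=s(\phi(v)+b)-v$$

boundedly almost everywhere. In the same sense $r_b\to r_0$ as $b\to0$. By (14), $\int r_0\psi=0$ for all $\psi(v)\in\Pi$.

Suppose that $r_0\ne0$ on a set of positive measure. Then the quadratic form $\int r_0^2\psi^2$ is positive definite. So for a small fixed $b>0$ and all large $n$, the linear equations

$$\int r_{n,b}\,(1+r_{n,b}\,\pi_n)\,\psi=0\qquad\text{for all }\psi(v)\in\Pi$$

have a solution $\pi_n(v)\in\Pi$ so small that $w=1+r_{n,b}\pi_n$ lies in $[1/2,3/2]$. By (14), $f_n+\sigma_nb$ is a minimizer for this weight. Then (18) gives $\phi(0)+b=0$, a contradiction. Hence $s(\phi(v))=v$ almost everywhere.

It follows that $G(\sigma_n\phi(u))/t_n\to u$ for almost every $u\in(-1,1)$. Apply (9) with such values of $u$ on both sides of $v$. This gives

$$\zeta(t_nv)/\sigma_n\to\phi(v),\qquad|v|<1. \tag{20}$$

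In particular $\phi$ is odd and increasing on $(-1,1)$.

In fact (20) holds for all real $v$. To see this, fix $K>1$ and apply the preceding argument to any subsequence of $Kt_n$. The resulting polynomial is a positive multiple of $\phi(Kv)$ near 0, and hence everywhere. The ratio of the two normalizing sequences converges to this multiple. So (20) holds for $|v|<K$.

*Step 3: every such limit is linear.* Let $\nu$ be the degree of $\phi$, an odd number. Let $K_n\to\infty$ sufficiently slowly, and replace $t_n$ by $K_nt_n$ and $\sigma_n$ by $\phi(K_n)\sigma_n$. The new sequences tend to 0, and $\zeta(t_nv)/\sigma_n\to v^\nu$ for all $v$. By (9), $S'(\sigma_nz)/t_n$ tends to the real root $z^{1/\nu}$, locally uniformly.

Suppose that $\nu\ge3$. Fix a small $a>0$ and put $g_n=\sigma_n(v^\nu+a^\nu)$. Then $r_n=A'_{t_nv}(g_n)/t_n$ tends uniformly to $(v^\nu+a^\nu)^{1/\nu}-v$. The integral of the absolute value of this limit is at most

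$$a^2\int_{-\infty}^\infty|(u^\nu+1)^{1/\nu}-u|\,du=Ca^2,$$

where the integral is finite because $\nu\ge3$. Define $\chi_n(v)\in\Pi$ by

$$\int D'(g_n)\chi_n\psi=\int r_n\psi\qquad\text{for all }\psi(v)\in\Pi.$$

Then $\|\chi_n\|\le Ca^2$ for large $n$. By (14), $g_n$ is a minimizer for $w=1$ and $\eta=t_n(v+\chi_n)$. Since $g_n>0$ on $(-a,0)$, (18) gives $a\le Ca^2$, with $C$ independent of $a$. This is false for small $a$.

Thus $\nu=1$. As the original sequence was arbitrary, $\zeta(tv)/\zeta(t)\to v$ as $t\downarrow0$.

*Step 4: the rate of approximation.* Lemma 7.4 now applies. By (18), each $f_i$ has a zero within $Ct^{\beta-1}$ of the origin, so $|f_i(0)|\le C\zeta(t)t^{\beta-1}$. With $Q_t(\tau)=f_0(\tau/t)$, (15) gives

$$\int_{-v_1t}^{v_1t}|\zeta-Q_t|\le C\zeta(t)t^\beta. \tag{21}$$

We finish by comparing neighboring scales, as in Campanato (1964). Let $a_t=Q_t'(0)$, so that $a_t\sim\zeta(t)/t$. For $t/2\le u\le t$, (21) and equivalence of norms on $[-v_1t/2,v_1t/2]$ give

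$$|a_t-a_u|\le C\zeta(t)t^{\beta-2}\le Ca_tt^{\beta-1}.$$

Since $\beta>1$, summing over dyadic scales shows that $\log a_t$ has a finite limit. Hence $\zeta(t)/t\to\kappa\in(0,\infty)$, and (21) gives $\omega_k(t)=O(t^\beta)$. This is (4). ∎

**Proof of Corollary 3.1:** Under the stated conditions, $V$ is not flat and $G$ is smooth near 0 with $G'(0)=V''(0)>0$. So $\zeta=G^{-1}$ is smooth near 0, and (4) holds for every $\beta$. Conversely, (4) excludes flatness by (1), and it gives $V''(0)=G'(0)=1/\kappa>0$. A convex $V$ with $V''(0)>0$ is not flat. ∎

**Proof of Theorem 4.1:** Let $V$ be Fisher consistent of order $\beta>1$. Then (6) follows from Theorem 3.1, Lemma 7.2, and Lemma 7.1(i) with $s=\varepsilon|\eta(x)|/2$.

For $\beta\le1$ both properties always hold. Indeed, take $k=0$. The sample minimizer has the sign of the mean label in the cell when that mean is nonzero. The mean differs from $\eta(x)$ by at most $C\|\eta\|_\beta h^\beta+2\Delta$, so Lemma 7.1(i) again gives (6).

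Conversely, suppose that (6) holds with $\beta>1$. Fix $h$ and the distribution, and let $n\to\infty$. By the Borel–Cantelli lemma, almost surely $\Delta\to0$ in every cell. Also, almost surely, $\hat f(x)\eta(x)>0$ eventually at each point of a countable dense subset of $\{|\eta|>C\|\eta\|_\beta h^\beta\}$. By Lemma 7.1(ii), any limit point of $\hat f$ is a population minimizer, and its product with $\eta$ is nonnegative on this set. So (W) holds. The proof of Theorem 3.1 then gives (4), and hence Fisher consistency of order $\beta$.

For (7) we use the argument of Lemma 3.1 of Audibert and Tsybakov (2007). With $\epsilon_n=n^{-\beta/(2\beta+d)}$, (6) gives

$$ER(\hat f)-R^*\le E\Big[|\eta(X)|\big(1\{|\eta(X)|\le C\epsilon_n\}+Ce^{-c\eta(X)^2/\epsilon_n^2}\big)\Big].$$

Split the expectation over $\{0<|\eta|\le\epsilon_n\}$ and the sets $\{2^{i-1}\epsilon_n<|\eta|\le2^i\epsilon_n\}$, $i\ge1$. The margin condition bounds the sum by a constant times

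$$\epsilon_n^{1+\alpha}\Big(1+\sum_{i\ge1}2^{i(1+\alpha)}e^{-c4^{i-1}}\Big)=O(\epsilon_n^{1+\alpha}).\qquad∎$$

**Proof of Theorem 4.2:** Take $X$ uniform and $\eta_\pm=x^{(1)}-1/2\pm\epsilon$, where $\epsilon=c\min\{1,(nh^d)^{-1/2}\}$ with $c$ small. The Kullback–Leibler divergence between the two laws of the observations in any one cell is at most $Cnh^d\epsilon^2\le1/2$. Let $|x^{(1)}-1/2|\le\epsilon/2$. The two Bayes rules differ at $x$, and $|\eta_\pm(x)|\ge\epsilon/2$. By Pinsker's inequality, the two probabilities of departing from the Bayes rule at $x$ sum to at least $1/2$. Hence one of the two excess risks is at least $\epsilon^2/8$. This gives the second term of the bound.

It remains to prove the lower bound $cb^2$, where $b=b(h)$. We may assume that $nh^db^2$ exceeds a large constant, since otherwise the second term already implies it. By Lemma 7.1(i), in each cell $\Delta\le\varepsilon b$ with probability at least $1/2$, where $\varepsilon$ is as small a constant as we wish. We use the cells with $x^{(1)}\le h$, and put $t=h/2$.

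If $k=0$, take $X$ uniform and $\theta=t$. The rule is constant on each of these cells, so the excess risk is at least $ch^2\ge c'b^2$. Let $k\ge1$.

If $V$ is flat, then by (1) the function $D\circ\zeta$ has a positive limit at $0+$, and Lemma 7.3 applies for small $h$. Take $X$ uniform and $\theta=\vartheta t$. On each cell with $\Delta\le\varepsilon b$, the function $\hat f$ is positive, also where $x^{(1)}<\vartheta t$. So the expected excess risk is at least $ch^2$.

If $\zeta(t)/t$ has a positive finite limit, then Lemma 7.4 applies with $\sigma\asymp t$. Set $b=\omega_k(v_1t)$, which is $o(t)$. By (15), $|f_i(0)|\ge cb$ for $i=0$ or $i=1$. Use the corresponding weight, extended periodically, and take $\theta=t$. On a cell with $\Delta\le\varepsilon b$, (16), convexity, and Lemma 7.1(iii) give

$$c\|\hat f-f_i\|\min\{\|\hat f-f_i\|,\sigma/2\}\le\Lambda(\hat f)-\Lambda(f_i)\le C\Delta\|\hat f-f_i\|.$$

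Hence $\|\hat f-f_i\|\le C\varepsilon b$. Since $|f_i'|\le Ct$, the function $\hat f$ has one strict sign on $|v|\le c'b/t$, that is, on $|x^{(1)}-\theta|\le c'b$. The Bayes rule changes sign in the middle of this slab. Summing over the cells, the expected excess risk is at least $cb^2$. ∎
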